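# An even cycle theorem for hypergraphs at the Moore bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *even cover* in a hypergraph is a nonempty set of hyperedges that covers each vertex an even number of times. The hypergraph Moore bound, conjectured by Feige and recently proved, says that a $k$-uniform hypergraph with $n$ vertices and $m\gtrsim n(n/r)^{k/2-1}$ hyperedges has an even cover of size at most $O(r\log(2n/r))$. It does not say which sizes occur.

We show that for every fixed $k\ge2$, the same density (up to a constant depending on $k$) forces an even cover of *every* even size between $L$ and $m-n-L$, where $L=O_k(r\log(2n/r))$. This is an analogue, for even covers, of the even cycle theorem of Bondy and Simonovits. It implies that in every coset of the corresponding low-density parity-check code, the weights of each parity have no gaps, except within $L$ of their two extremes.

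The main new tool is a splitting lemma for Kikuchi graphs. We prove it with the reweighted Kikuchi matrix of Hsieh, Kothari and Mohanty, by tracking the parities of only a random half of the hyperedges. One argument handles both even and odd $k$.

## 1 Introduction

Which cycle lengths must appear in a graph of given density? The Moore bound [AHL02] says that about $n^{1+1/t}$ edges force a cycle of length *at most* $2t$. The even cycle theorem of Bondy and Simonovits [BS74] says that $100t\,n^{1+1/t}$ edges force a cycle of length *exactly* $2t$. This paper proves a statement of the second kind for hypergraphs.

**The hypergraph Moore bound.** Let $\mathcal H$ be a set of $k$-element subsets of $[n]$. For $F\subseteq\mathcal H$, let $\partial F=\bigoplus_{C\in F}C$ be the set of vertices of odd degree in $F$, where $\oplus$ denotes symmetric difference. A nonempty $F$ with $\partial F=\emptyset$ is an *even cover*. Even covers are the nonzero codewords of the low-density parity-check (LDPC) code whose parity-check columns are the hyperedges.

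Following work of Naor and Verstraëte [NV08], Feige [Fei08] conjectured that $m\gtrsim n(n/r)^{k/2-1}$ hyperedges force an even cover of size $O(r\log n)$. Guruswami, Kothari and Manohar [GKM22] used Kikuchi matrices to prove this up to a polylogarithmic factor in $m$. Hsieh, Kothari and Mohanty [HKM23] introduced reweighting and edge deletion, which reduced the loss to one logarithm. For odd $k$ it was reduced further in [HKM+25]. The conjecture was then proved by Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [BKN+26] and, independently, by Schmidhuber and Hastings [SH26], who obtained size $O(r\log(2n/r))$ with absolute constants.

**Covers of a prescribed size.** The proof in [HKM23] counts closed walks of one exact length. The cover it produces consists of the hyperedges that a walk uses an odd number of times, so its size is only bounded from above. The later proofs share this feature.

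**Question 1.1.** At the density of the hypergraph Moore bound, which integers must be sizes of even covers?

Odd integers need not be. Every even cover has even size when $k$ is odd or $\mathcal H$ is $k$-partite. For even integers, taking disjoint unions of short covers is not enough. For example, if $g$ is even, sums of $g$ and $g+2$ miss even numbers of order $g^2$.

Earlier results bear on the two ends of the density range. For even $k$, one can split each hyperedge into two halves and apply [BS74], or its refinement in [Ver00], to the resulting graph. This needs on the order of $n^{k/2}$ hyperedges or more. At the other end are theorems on codes with a forbidden distance [FR87, EFIN87, BCZ00]. For instance, a binary linear code of length $4t$ and dimension above $2t$ has a word of weight $2t$ [EFIN87]. Such theorems do not use sparsity, so for $m\le n^k$ they cannot force weights below order $n/\log n$. We know of no earlier result on exact sizes near the Moore bound at the densities in between.

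### 1.1 Our results

We show that all even sizes appear, beginning within a constant factor of the Moore bound. Logarithms are to base $2$.

**Theorem 1.2 (Even cycle theorem for hypergraphs).** *For every $k\ge2$ there is a constant $B$ such that the following holds for all integers $1\le r\le n$. Let $\mathcal H$ be a $k$-uniform hypergraph with $n$ vertices and $m\ge Bn(n/r)^{k/2-1}$ hyperedges, and let $L=Br\log(2n/r)$. Then $\mathcal H$ has an even cover of size exactly $s$ for every even $s$ with*
$$L\le s\le m-n-L.$$

For example, a $3$-uniform hypergraph with $m\gtrsim n^{1.4}$ hyperedges has even covers of all even sizes from $O(n^{0.2}\log n)$ to $m-O(n)$.

The lower end of the range is optimal up to the logarithm. For $k\ge3$, the expected number of even covers of size $s$ among $m$ random hyperedges is at most $O_k(ms^{k/2-1}n^{-k/2})^s$, so there may be none of size below $\Omega_k(r)$. We do not decide whether the logarithm is needed for $k\ge3$. To our knowledge this is open for the Moore bound itself. At the upper end a loss of order $n$ is unavoidable, since a hyperedge containing a vertex of degree one lies in no even cover.

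The same conclusion holds in every coset of the code, and for both parities.

**Theorem 1.3 (No gaps in cosets).** *Under the assumptions of Theorem 1.2, let $F,F'\subseteq\mathcal H$ satisfy $\partial F=\partial F'$ and $|F|\equiv|F'|\pmod2$. For every $s\equiv|F|\pmod2$ with $|F|+L\le s\le|F'|-L$, there is $F''\subseteq\mathcal H$ with $\partial F''=\partial F$ and $|F''|=s$.*

Both theorems follow from a trade-off in which extra density gives smaller sizes.

**Theorem 1.4.** *For every $k\ge2$ there is a constant $B_0\geq1$ such that the following holds for all integers $1\le r\le n$ and $t\ge r$. Every $k$-uniform hypergraph with $n$ vertices and*
$$m\ge B_0\Big(\frac{2n}r\Big)^{B_0r/t}\cdot n\Big(\frac nr\Big)^{k/2-1}$$
*hyperedges has an even cover of size exactly $s$ for every even $s$ with $B_0t\le s\le m/2$.*

The case $r=1$ shows that, for each fixed even $s\ge B_0$ and large $n$, a cover of size exactly $s$ is forced by $n^{k/2+O_k(1/s)}$ hyperedges.

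Our constants depend on $k$, unlike those of [SH26], and we have not optimized them. The covers we find need not be minimal, and minimality cannot be required in Theorem 1.2. A disjoint union of complete hypergraphs of large constant order satisfies the hypothesis with $r=n$, and its minimal covers have bounded size.

**Key ideas.** A sumset argument reduces the problem to finding $\ell$ *different* cover sizes below $O(\ell)$, where $\ell$ is of order $t$. We find them by deforming one even cover in many steps, each of which changes its size by at most $6$.

To control cancellation along the way, we build the parts of the cover from disjoint classes of hyperedges. The splitting lemma (Lemma 3.4) supplies these classes. Its proof lies between the two trace computations of [HKM23], where the reweighted Kikuchi matrix is unsigned for the Moore bound and randomly signed for refutation. In effect, we put random signs on only a random half of the hyperedges.

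Splitting colours at random is a familiar device in work on rainbow cycles (see [ABS+25]). The plan of closing a long path through a root goes back to [BS74]. We also adapt the window argument of [SH26], which we need for hypergraphs that do have short even covers.

**Organization.** Section 2 reduces the theorems to counting different sizes and outlines the rest of the proof. Section 3 proves the splitting lemma and uses it to produce many sizes. Section 4 constructs the Kikuchi graph to which the lemma is applied.

## 2 Warm-up: from many sizes to all sizes

Let $\Sigma(\mathcal H)=\{|F|:F\subseteq\mathcal H,\ \partial F=\emptyset\}$. This set contains $0$. If $\mathcal H_1$ and $\mathcal H_2$ have no common hyperedge, then
$$\Sigma(\mathcal H_1)+\Sigma(\mathcal H_2)\subseteq\Sigma(\mathcal H_1\cup\mathcal H_2).\tag{1}$$
Sections 3 and 4 prove the following statement.

**Proposition 2.1 (Many sizes).** *For every $k\ge2$ there is a constant $B_1$ with the following property. Let $w,\ell$ be positive integers with $2k\le w\le n/(8k)$ and $w\le2k\ell$, and let $N=\binom nw$. Every $k$-uniform hypergraph on $[n]$ with at least*
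$$M:=\big\lceil B_1N^{10/\ell}\,n(n/w)^{k/2-1}\big\rceil+20\ell$$
*hyperedges has even covers of $\ell$ different sizes, all at most $114k\ell$.*

### 2.1 Filling the gaps

We use a theorem of Lev on sumsets.

**Fact 2.2 ([Lev10, Corollary 1]).** *Let $A_1,\dots,A_h\subseteq[0,b]$ be sets of integers, each with at least $p\ge3$ elements, and none contained in an arithmetic progression of difference greater than $1$. If $h\ge2\lceil(b-1)/(p-2)\rceil$, then $A_1+\dots+A_h$ contains $h(p-1)$ consecutive integers.*

*Proof of Theorem 1.4 by Proposition 2.1.* We may assume $n\ge16k^2$, since otherwise the hypothesis cannot hold for large $B_0$. We may also assume $B_0t\le m$, since otherwise the range of $s$ is empty. Set
$$w=\min\{2kr,\lfloor n/(8k)\rfloor\},\qquad\ell=2t,\qquad g=114k\ell,\qquad h=912k.$$
The conditions of Proposition 2.1 hold. Also $w\ge r/(16k)$, so
$$N\le(16ekn/r)^{2kr}\le(2n/r)^{O_k(r)}.$$
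For $B_0$ large enough, we therefore have $m\ge(8h+4)M$.

First consider any $\mathcal H'\subseteq\mathcal H$ with $2M$ hyperedges, and let $A=\Sigma(\mathcal H')\cap[0,2g]$. Then $0\in A$ and $|A|\ge\ell+1$. We claim that $\gcd A\in\{1,2\}$.

Let $\mathcal B_1$ be a maximal subset of $\mathcal H'$ with no even cover of size at most $g$. Let $\mathcal B_2$ be a maximal such subset of $\mathcal H'\setminus\mathcal B_1$. Both have fewer than $M$ hyperedges, so some $C\in\mathcal H'$ lies in neither. By maximality there are even covers $Z_i\subseteq\mathcal B_i\cup\{C\}$ of size at most $g$, both containing $C$. Thus $A$ contains $|Z_1|$, $|Z_2|$ and $|Z_1\oplus Z_2|=|Z_1|+|Z_2|-2$. This proves the claim.

Now reserve $2h$ disjoint sets of $2M$ hyperedges each. At least $h$ of the corresponding sets $A$ have the same greatest common divisor $\gamma\in\{1,2\}$. Divide these $h$ sets by $\gamma$ and apply Fact 2.2 with $b=2g$ and $p=\ell+1$. This is allowed because $(2g-1)/(\ell-1)\le456k$. The resulting sumset contains $h\ell=8g$ consecutive integers. By (1), the reserved hyperedges realize every even size in some interval $[a,a+2g]$, where $0\le a\le2hg\le B_0t$ for large $B_0$.

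Any $2M$ hyperedges contain two disjoint even covers of size at most $g$. One of these covers, or their union, has even size. So we can repeatedly remove covers of even size at most $2g$ from the unreserved hyperedges, until fewer than $2M$ remain. The partial sums $0=\sigma_0<\sigma_1<\cdots$ of their sizes are even and have gaps at most $2g$. The last one exceeds $m-(4h+2)M\ge m/2$.

For even $s\in[a,m/2]$, choose $i$ with $s-\sigma_i\in[a,a+2g]$. Take the first $i$ removed covers and obtain the remaining $s-\sigma_i$ hyperedges from the reserve. ∎

*Proof of Theorems 1.2 and 1.3 by Theorem 1.4.* Let $t=\lceil r\log(2n/r)\rceil$, $L_0=B_0t$ and $B=2^{B_0+1}B_0$. Then $L\ge L_0+1$, and Theorem 1.4 applies to every subhypergraph with at least $m/2$ hyperedges.

We prove Theorem 1.3 with $L_0$ in place of $L$. By taking complements, which replaces $(F,F',s)$ with $(\mathcal H\setminus F',\mathcal H\setminus F,m-s)$, we may assume $s\le m/2$. Then $|\mathcal H\setminus F|\ge m/2$ and
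$$L_0\le s-|F|\le|\mathcal H\setminus F|/2.$$
So $\mathcal H\setminus F$ has an even cover of size $s-|F|$. Its union with $F$ is the required set.

For Theorem 1.2, consider the vectors $(\mathbf 1_C,1)\in\mathbb F_2^{n+1}$ for $C\in\mathcal H$. Their total sum is also the sum of at most $n+1$ of them. Removing those hyperedges leaves a set $F'$ of even size at least $m-n-1$ with $\partial F'=\emptyset$. Apply the previous paragraph to $F=\emptyset$ and $F'$. ∎

### 2.2 Overview of the proof of Proposition 2.1

**A cover in three parts.** The vertices of a Kikuchi graph are subsets of $[n]$. Each edge is labelled by a small set of hyperedges whose boundary is the symmetric difference of its endpoints. Fix a root and a walk $a_0,a_1,\dots$. We consider the sets
$$Z_i=Y\oplus F_i\oplus Q_{a_i}.$$
Here $Y$ leads from the root to $a_0$, the set $F_i$ is the sum of the first $i$ labels of the walk, and $Q_{a_i}$ leads from $a_i$ back to the root. Each $Z_i$ has empty boundary.

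The sets $Q_{a_i}$ and $Q_{a_{i+1}}$ may be entirely different. Suppose, however, that they have nearly equal sizes and come from a class of hyperedges that $Y$ and $F_i$ never use. Then $|Z_i|$ changes slowly. If $|F_i|$ becomes large, we obtain many sizes.

**Separating the parts.** We would like to reserve a random class $\mathcal H_0$ for the walk and build the sets $Q_a$ from the other class. The difficulty is that every short route to a vertex may need some hyperedges of $\mathcal H_0$. We therefore move these hyperedges into the vertex. If a route to $S$ uses the set $X\subseteq\mathcal H_0$, we view the rest of the route as leading to a new vertex $S\oplus\partial X$. A second moment computation finds a dense graph on a small enough set of these new vertices.

**Making the walk grow.** The sets $F_i$ can be made large unless the parity lift of the Kikuchi graph has a dense subgraph in which all these sets are small. We show that such a subgraph yields a short code of rate at least $1/2$. That code has many different weights by a bound of Delsarte, so we make progress in this case too.

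## 3 Many sizes from a thin labelled graph

**Definition 3.1 (Labelled graph).** A *labelled graph over $\mathcal H$* is a finite loopless multigraph $G$ with a set $S_v\subseteq[n]$ for each vertex $v$ and a label $P_e\subseteq\mathcal H$ for each edge $e=uv$, such that
$$|P_e|\le2\qquad\text{and}\qquad\partial P_e=S_u\oplus S_v.$$
Labels may be empty, and the sets $S_v$ need not be distinct. The *palette* of a walk is the symmetric difference of its labels. A walk from $u$ to $v$ with palette $F$ satisfies $\partial F=S_u\oplus S_v$.

**Definition 3.2 (Lift and thinness).** The *lift* of $G$ has vertices $(v,F)$, where $v\in V(G)$ and $F\subseteq\mathcal H$. For each edge $e=uv$ and each $F$, it has an edge joining $(u,F)$ to $(v,F\oplus P_e)$. We call $G$ *$(\kappa,R)$-thin* if every nonempty subgraph of the lift whose vertices all satisfy $|F|\le R$ has a vertex of degree at most $\kappa$.

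Palettes and this lift appear in [BKN+26, SH26]. Note that $(v,F)$ has the same degree in the lift as $v$ has in $G$.

**Theorem 3.3.** *Let $K\ge1$ and $\kappa>0$, and let $\ell$ be a positive integer. Suppose there is a $(\kappa,24\ell)$-thin labelled graph over $\mathcal H$ with at most $K^\ell$ vertices and average degree at least $2^{139}K^{10}\kappa$. Then $\mathcal H$ has even covers of $\ell$ different sizes, all at most $14\ell$.*

The proof applies the following lemma twice.

**Lemma 3.4 (Splitting lemma).** *Let $K\ge1$, let $\ell$ be a positive integer, and let $G$ be a labelled graph over $\mathcal H$ with at most $K^\ell$ vertices and average degree $d>0$. There are a partition $\mathcal H=\mathcal H_0\sqcup\mathcal H_1$, a root $o\in V(G)$, and a nonempty labelled graph $G'$ over $\mathcal H_0$ with the following properties.*

1. *$G'$ has at most $(2^{35}K^4)^\ell$ vertices and minimum degree at least $2^{-30}d/K^2$.*
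2. *Each $a\in V(G')$ has a set $Q_a\subseteq\mathcal H_1$ with $\partial Q_a=S_a\oplus S_o$ and $|Q_a|\le2\ell$. For adjacent $a,b$, the sizes $|Q_a|$ and $|Q_b|$ differ by at most $4$.*
3. *For each $a\in V(G')$ there are $v\in V(G)$ and $X\subseteq\mathcal H_0$ with $|X|\le2\ell$ and $S_a=S_v\oplus\partial X$.*
4. *If $G$ is $(\kappa,R)$-thin, then $G'$ is $(20\kappa,R-2\ell)$-thin.*

*Proof of Theorem 3.3 by Lemma 3.4.* Apply the lemma to the given graph, of average degree $d$. This yields a class $\mathcal H_1$, a graph $G'$ over $\mathcal H\setminus\mathcal H_1$, and sets $Q'_v\subseteq\mathcal H_1$.

Apply it again to $G'$, with $2^{35}K^4$ in place of $K$. This yields a partition $\mathcal H\setminus\mathcal H_1=\mathcal H_0\sqcup\mathcal H_2$, a root $o'\in V(G')$, a graph $G''$ over $\mathcal H_0$, and sets $Q_a\subseteq\mathcal H_2$ with $\partial Q_a=S_a\oplus S_{o'}$. The graph $G''$ is $(400\kappa,20\ell)$-thin, and its minimum degree is at least $2^{-130}d/K^{10}>400\kappa$.

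Fix $a_0\in V(G'')$. By property 3, $S_{a_0}=S_v\oplus\partial X$ for some $v\in V(G')$ and some $X\subseteq\mathcal H_0$ of size at most $2\ell$. Put $Y=X\oplus Q'_v\oplus Q'_{o'}$. Then
$$\partial Y=S_{a_0}\oplus S_{o'},\qquad|Y|\le6\ell,\qquad Y\cap\mathcal H_2=\emptyset.$$

The component of $(a_0,\emptyset)$ in the lift of $G''$ has minimum degree above $400\kappa$. By thinness, it contains a path $(a_0,F_0),\dots,(a_j,F_j)$ with $F_0=\emptyset$ and $|F_j|>20\ell$. Let $Z_i=Y\oplus F_i\oplus Q_{a_i}$. Then $\partial Z_i=\emptyset$. Since $Y\oplus F_i$ avoids $\mathcal H_2$,
$$|Z_i|=|Y\oplus F_i|+|Q_{a_i}|.$$
So $|Z_i|$ changes by at most $2+4=6$ in each step. Also $|Z_0|\le8\ell$ and $|Z_j|>14\ell$. Partition the integers in $(8\ell,14\ell]$ into $\ell$ blocks of six consecutive integers. Every block contains some $|Z_i|$. ∎

*Proof of Lemma 3.4.*

**Reweighting.** Let $A$ and $D$ be the adjacency and degree matrices of $G$. Following [HKM23], put $\Gamma=D+dI$ and $\tilde A=\Gamma^{-1/2}A\Gamma^{-1/2}$. We have $\|\tilde A\|\le1$, and the vector $\Gamma^{1/2}\mathbf 1$ has Rayleigh quotient $1/2$. Hence $\operatorname{tr}\tilde A^{2\ell}\ge4^{-\ell}$, and we can choose a root $o$ with
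$$\sum_v\big((\tilde A^\ell)_{ov}\big)^2=(\tilde A^{2\ell})_{oo}\ge(4K)^{-\ell}.\tag{2}$$

Write $\Gamma_v$ for the diagonal entry of $\Gamma$ at $v$. Give an edge $e=uv$ the weight $\mu_e=(\Gamma_u\Gamma_v)^{-1/2}$, and give a walk the product of the weights of its steps. For $0\le t\le\ell$, let $p_t(v,F)$ be the total weight of the walks of length $t$ from $o$ to $v$ with palette $F$. Then $\sum_Fp_t(v,F)=(\tilde A^t)_{ov}$. If $p_t(v,F)>0$, then $|F|\le2\ell$ and $\partial F=S_o\oplus S_v$.

**Tracking half of the hyperedges.** Put each hyperedge into $\mathcal H_0$ or $\mathcal H_1$ independently, each with probability $1/2$. Let $V^*$ be the set of triples $(v,X,s)$ with $v\in V(G)$, $X\subseteq\mathcal H_0$, $|X|\le2\ell$ and $s\in\{0,\dots,2\ell\}$. Define $f_t:V^*\to\mathbb R_{\ge0}$ by
$$f_t(v,X,s)=\sum_{F:\ F\cap\mathcal H_0=X,\ |F|=s}p_t(v,F).$$
Two palettes agree on $\mathcal H_0$ with probability $2^{-|F\oplus F'|}$. Therefore
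$$\Phi_t:=\mathbb E\|f_t\|_2^2=\sum_v\ \sum_{|F|=|F'|}p_t(v,F)\,p_t(v,F')\,2^{-|F\oplus F'|}.\tag{3}$$

Let $\theta=1/(192K)$. We have $\Phi_0=1$. By (2) and Cauchy–Schwarz over the $2\ell+1\le3^\ell$ possible sizes,
$$\Phi_\ell\ge2^{-4\ell}\,3^{-\ell}\,(4K)^{-\ell}=\theta^\ell.$$
Let $t\in\{0,\dots,\ell-1\}$ be the least index with $\Phi_{t+1}\ge\theta^{t+1}$, and write $\Phi=\Phi_{t+1}$. Then
$$\Phi\ge\theta^\ell\qquad\text{and}\qquad\Phi_t\le\theta^t\le\Phi/\theta.\tag{4}$$

**The graph on $V^*$.** Set $S_{(v,X,s)}=S_v\oplus\partial X$ and $\Gamma_{(v,X,s)}=\Gamma_v$. For every edge $e=uv$ of $G$ with $P_e\subseteq\mathcal H_0$, join $(u,X,s)$ to $(v,X',s')$ whenever
$$X\oplus X'\subseteq P_e\qquad\text{and}\qquad|s-s'|\le2.$$
Call this edge a *copy* of $e$. Give it the weight $\mu_e$ and the label $P_e\oplus X\oplus X'$. This label is a subset of $P_e$, and its boundary is $S_{(u,X,s)}\oplus S_{(v,X',s')}$. We obtain a labelled graph $G^*$ over $\mathcal H_0$.

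A vertex $a\in V^*$ meets at most $4\cdot5=20$ copies of any one edge, so its degree is at most $20\Gamma_a$. Thus the weighted adjacency matrix $A^*$ of $G^*$ satisfies $\|A^*\|\le20$.

The central estimate is
$$\mathbb E\langle f_t,A^*f_{t+1}\rangle\ge\Phi/4.\tag{5}$$
To prove it, write (3) at time $t+1$ and separate the last step of the first walk. With the outer sum running over both orientations of each edge, this gives
$$\Phi=\sum_{e:u\to v}\mu_e\sum_{|F\oplus P_e|=|F'|}p_t(u,F)\,p_{t+1}(v,F')\,2^{-|F\oplus P_e\oplus F'|}.$$
On the other hand, the left side of (5) equals
$$\sum_{e:u\to v}\mu_e\sum_{||F|-|F'||\le2}p_t(u,F)\,p_{t+1}(v,F')\,\Pr\big[P_e\subseteq\mathcal H_0,\ (F\oplus F')\setminus P_e\subseteq\mathcal H_1\big].$$
Every pair $(F,F')$ in the first sum also appears in the second. The probability equals
$$2^{-|P_e|}\,2^{-|(F\oplus F')\setminus P_e|}\ge\tfrac14\,2^{-|F\oplus P_e\oplus F'|}.$$
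This proves (5).

**Discarding light vertices.** Let $f=f_t+f_{t+1}$. All entries of $f$ and $A^*$ are nonnegative, so (4) and (5) give
$$\mathbb E\langle f,A^*f\rangle\ge\Phi/2,\qquad\mathbb E\|f\|_2^2\le4\Phi/\theta.$$
The norm $\|f\|_1=\sum_v(\tilde A^t+\tilde A^{t+1})_{ov}$ does not depend on the partition. It is positive and at most $2K^\ell$.

Let $\eta=2^{-18}\theta^{\ell+1}K^{-\ell}$. Let $U=\{a\in V^*:f(a)\ge\eta\}$, and let $g$ equal $f$ on $U$ and $0$ elsewhere. Then
$$|U|\le2K^\ell/\eta=2^{19}K^{2\ell}(192K)^{\ell+1}\le(2^{35}K^4)^\ell.$$
Moreover, $\|f-g\|_2^2\le\eta\|f\|_1\le2^{-17}\theta\Phi$ by (4). Hence
$$\mathbb E\big[\langle f,A^*f\rangle-\langle g,A^*g\rangle\big]\le40\,\mathbb E\big[\|f-g\|_2\|f\|_2\big]\le40\sqrt{2^{-17}\theta\Phi}\,\sqrt{4\Phi/\theta}\le\Phi/4.$$
It follows that $\mathbb E\langle g,A^*g\rangle\ge\Phi/4\ge\frac\theta{16}\mathbb E\|f\|_2^2$. Fix a partition for which
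$$\langle g,A^*g\rangle\ge\frac\theta{16}\|f\|_2^2>0.\tag{6}$$

**Extracting a dense subgraph.** Let $G'$ be a nonempty subgraph of $G^*[U]$ whose minimum degree $\delta$ is as large as possible. By repeatedly removing a vertex of least degree, we can orient $G^*[U]$ with all out-degrees at most $\delta$. We use the orientation as in [SH26, Lemma 2.5]. Since $\Gamma_a\ge d$, and since $b$ has degree at most $20\Gamma_b$,
$$\langle g,A^*g\rangle=2\sum_{a\to b}\frac{g(a)g(b)}{\sqrt{\Gamma_a\Gamma_b}}\le2\Big(\sum_{a\to b}\frac{g(a)^2}{\Gamma_a}\Big)^{1/2}\Big(\sum_{a\to b}\frac{g(b)^2}{\Gamma_b}\Big)^{1/2}\le2\sqrt{\frac{20\delta}d}\,\|f\|_2^2.$$
Comparing with (6) gives $\delta\ge\theta^2d/20480\ge2^{-30}d/K^2$. This proves property 1. Property 3 holds by construction.

For property 2, let $a=(v,X,s)$ be a vertex of $G'$. As $f(a)>0$, some walk from $o$ to $v$ has a palette $F$ with $F\cap\mathcal H_0=X$ and $|F|=s$. Take $Q_a=F\setminus X\subseteq\mathcal H_1$. Then $\partial Q_a=S_a\oplus S_o$ and $|Q_a|=s-|X|\le2\ell$. Along an edge, each of $s$ and $|X|$ changes by at most $2$.

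For property 4, map the vertex $((v,X,s),F)$ of the lift of $G'$ to the vertex $(v,F\oplus X)$ of the lift of $G$. By our choice of labels, a lifted copy of $e$ maps to a lift of $e$. At each vertex, at most $20$ edges have the same image. So a subgraph with minimum degree above $20\kappa$ and all palettes of size at most $R-2\ell$ maps onto a subgraph with minimum degree above $\kappa$ and all palettes of size at most $R$. If $G$ is $(\kappa,R)$-thin, no such subgraph exists. ∎

## 4 A thin Kikuchi graph for every arity

We now construct the graph required by Theorem 3.3. We use pairs of hyperedges as labels for all $k$, as earlier work does for odd $k$.

A *bucketing* of a hypergraph is a partition of its hyperedges into *buckets*. Each bucket has a *center* $U$, which is a proper subset of every hyperedge in the bucket. The *residual* of a hyperedge $C$ in that bucket is $\tilde C=C\setminus U$.

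**Definition 4.1 (Bounded Kikuchi graph).** A *$\Delta$-bounded Kikuchi graph of level $w$* over a bucketed hypergraph is a labelled graph on the vertex set $\binom{[n]}w$, with $S_v=v$, such that:

- each label consists of two hyperedges from one bucket with disjoint residuals;
- at each vertex, at most $\Delta$ edges take their labels from any one bucket.

An edge $SS'$ with label $\{C,C'\}$ therefore satisfies $S\oplus S'=\tilde C\sqcup\tilde C'$.

**Lemma 4.2 (Density).** *Let $k\ge2$, $2k\le w\le n/(8k)$, $x=n/w$ and $\Delta=(12\cdot4^k)^2$. Every $k$-uniform hypergraph on $[n]$ with $m\ge4nx^{k/2-1}$ hyperedges has a bucketed subhypergraph that admits a $\Delta$-bounded Kikuchi graph of level $w$ and average degree at least $mx^{-k/2}/(16k\cdot4^k)$.*

Call a set of $h\ge1$ hyperedges a *cluster* if it has even covers of at least $h/20$ different sizes.

**Lemma 4.3 (Thinness).** *Suppose a bucketed $k$-uniform hypergraph contains no cluster of at most $4(w+kR)$ hyperedges. Then every $\Delta$-bounded Kikuchi graph of level $w$ over it is $(9\Delta w,R)$-thin.*

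*Proof of Proposition 2.1 by Lemmas 4.2 and 4.3.* Let $R=24\ell$, so that $4(w+kR)\le104k\ell$. Repeatedly remove a cluster of at most $104k\ell$ hyperedges. Stop when at least $20\ell$ hyperedges have been removed, or when no such cluster remains.

In the first case, at most $114k\ell$ hyperedges have been removed. For finite nonempty sets of integers, $|A+A'|\ge|A|+|A'|-1$. Together with (1), this shows that the removed hyperedges have even covers of at least $20\ell/20=\ell$ different sizes.

In the second case, at least $B_1K^{10}nx^{k/2-1}$ hyperedges remain, where $K=N^{1/\ell}$ and $x=n/w$. Lemma 4.2 gives a Kikuchi graph on $K^\ell$ vertices with average degree at least $B_1K^{10}w/(16k\cdot4^k)$. By Lemma 4.3 it is $(9\Delta w,24\ell)$-thin. For $B_1$ large enough in terms of $k$, Theorem 3.3 completes the proof. ∎

### 4.1 Decomposition and edge deletion

The next proof combines the decomposition of [GKM22, HKM23] with the edge deletion of [HKM23]. The use of pairs with disjoint residuals follows [SH26].

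*Proof of Lemma 4.2.* For $1\le q\le k-1$, let $\tau_q=\max\{2,\lceil x^{q-k/2}\rceil\}$. Then
$$x^{q-k/2}\le\tau_q\le2+x^{q-k/2}.$$

**Hypergraph decomposition.** While some set $U$ of size $k-q$, with $1\le q\le k-1$, lies in at least $\tau_q$ remaining hyperedges, choose such a set with $q$ as small as possible. Remove $\tau_q$ of these hyperedges, and make them a bucket of *type* $q$ with center $U$. The choice of $q$ ensures the following property.

> $(*)$ In a bucket of type $q$, a set of size $j<q$ lies in at most $\tau_{q-j}$ residuals. If $j\ge1$, it lies in fewer than $\tau_{q-j}$.

When the process stops, each vertex lies in fewer than $\tau_{k-1}\le2x^{k/2-1}$ remaining hyperedges, so at most $m/2$ hyperedges remain. Hence the buckets of some type $q$ contain at least $m/(2k)$ hyperedges. Keep only these buckets, and write $\tau=\tau_q$.

If $q=1$, the residuals in a bucket are disjoint. If $q\ge2$, then by $(*)$ each residual meets at most $q(\tau_{q-1}-2)\le k\tau/x\le\tau/8$ others in its bucket. In either case, it is disjoint from at least $\tau-1-\tau/8\ge\tau/4$ of them. So there are at least $m\tau/(16k)$ pairs $\{C,C'\}$ that share a bucket and have disjoint residuals.

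**Candidate edges.** Let $a=\lfloor q/2\rfloor$. For each such pair, split $\tilde C\sqcup\tilde C'$ into two $q$-sets $Y$ and $Y'$, each containing at least $a$ elements of each residual. For every $(w-q)$-set $X$ disjoint from $Y\cup Y'$, create a candidate edge between $Y\cup X$ and $Y'\cup X$ with label $\{C,C'\}$. The number of candidates for each pair is
$$\binom{n-2q}{w-q}\ge\frac{(w/2)^q(n/2)^q}{n^{2q}}\binom nw=(4x)^{-q}\binom nw.$$

**Edge deletion.** Say that a hyperedge $C''$ is *active* at $S$ if $|S\cap\tilde C''|\ge a$. Delete a candidate if more than $12\cdot4^k$ hyperedges of its bucket are active at one of its endpoints. Both hyperedges of a label are active at both endpoints, and an edge at a given vertex is determined by its label. So the surviving graph is $\Delta$-bounded.

To bound the number of deletions, fix a pair and choose $X$ uniformly. Suppose a hyperedge $C''$ of the same bucket is active at $Y\cup X$. Then $\tilde C''$ contains some $Y_0\subseteq Y$ of size $j\le a$, together with $a-j$ elements of $X$.

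There are at most $2^k$ choices of $Y_0$. Given $Y_0$, there are at most $\tau_{q-j}$ choices of $C''$ by $(*)$, and then at most $2^k$ choices of the $a-j$ elements. These elements all lie in $X$ with probability at most $\big(\frac{w-q}{n-2q}\big)^{a-j}\le x^{j-a}$. Since $q-a=\lceil q/2\rceil\le k/2$,
$$\tau_{q-j}\,x^{j-a}\le2+x^{q-a-k/2}\le3.$$
Thus the expected number of hyperedges of the bucket that are active at $Y\cup X$ is at most $3\cdot4^k$. The same holds at $Y'\cup X$.

By Markov's inequality, at least half of the candidates survive. The average degree is therefore at least
$$\frac{m\tau}{16k}(4x)^{-q}\ge\frac{mx^{-k/2}}{16k\cdot4^k}.\qquad∎$$

### 4.2 Thinness in the absence of clusters

We adapt the argument of [SH26] based on windows and Hall's theorem. There, a failure of Hall's condition yields a short even cover. We give each vertex capacity four, so that a failure yields a cluster through the following bound.

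**Fact 4.4 ([Del73]).** *A binary code of length $b$ with $s$ different nonzero distances has at most $\sum_{i\le s}\binom bi$ codewords.*

*Proof of Lemma 4.3.* Suppose that a nonempty subgraph $\mathcal D$ of the lift has minimum degree above $9\Delta w$, and that all its palettes have size at most $R$. Define the *window* of a vertex $(S,F)$ to be
$$W(S,F)=S\cup\bigcup_{C\in F}\tilde C.$$
Let $W$ be maximal under inclusion among the windows of vertices of $\mathcal D$. Then $|W|\le w+kR$. Let $\mathcal D'$ be the subgraph of $\mathcal D$ induced by the vertices with window $W$.

**Few edges leave $\mathcal D'$.** Consider an edge of $\mathcal D$ with label $P$, from $(S,F)\in\mathcal D'$ to $(S',F')\notin\mathcal D'$. By maximality, some $v\in W$ lies outside $W(S',F')$. This vertex must lie in the residual of some $C\in P$. Otherwise the step would affect neither its membership in $S$ nor the residuals that contain it.

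The two residuals of $P$ are disjoint, so $C$ is unique and $v\in S\oplus S'$. Since $v\notin W(S',F')$, we get $v\in S$ and $C\in F$. Moreover, $F\subseteq F'\cup P$, so $C$ is the only member of $F$ whose residual contains $v$.

Thus, given $(S,F)$, the vertex $v\in S$ determines the bucket of the edge. At most $\Delta w$ edges leave $\mathcal D'$ at each vertex, and $\mathcal D'$ has minimum degree above $8\Delta w$.

**Representatives.** Let $\mathcal C$ be the set of hyperedges whose residuals lie in $W$. Every label in $\mathcal D'$ is a subset of $\mathcal C$, because both endpoint sets lie in $W$. Create four slots for each $v\in W$ and one slot for each bucket. A hyperedge $C\in\mathcal C$ may use the slot of its bucket, or a slot of any $v\in\tilde C$. We claim that the members of $\mathcal C$ can be given distinct slots.

If not, Hall's theorem gives a set $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|>4j+b$. Here $j\ge1$ is the size of the union $W'$ of its residuals, and $b$ is the number of buckets it meets. Pair up the members of $\mathcal C'$ within each bucket. At most $b$ are left over, so we can select $2j$ disjoint pairs.

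The boundary of each pair lies in $W'$. The collections of pairs whose boundaries sum to $\emptyset$ therefore form a linear code of length $2j$ and dimension at least $j$. The binary entropy of $1/10$ is less than $1/2$, so
$$\sum_{i\le j/5}\binom{2j}i<2^j.$$
By Fact 4.4, the code has more than $j/5$ different nonzero weights. The $4j\le4(w+kR)$ selected hyperedges then form a cluster. This contradicts the hypothesis and proves the claim.

**Orientation.** The two hyperedges of a label share a bucket, so at least one of them occupies a slot of a vertex $v$ of its residual. For each edge of $\mathcal D'$, choose such a hyperedge. Orient the edge toward the unique endpoint $(S,F)$ with $v\in S$.

For an edge entering $(S,F)$, there are $w$ choices of $v$, at most four hyperedges occupying its slots, and at most $\Delta$ edges from the bucket of each. Every in-degree is thus at most $4\Delta w$. So $\mathcal D'$ has average degree at most $8\Delta w$, which contradicts its minimum degree. ∎
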